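# Unavoidable Conservatism of Plug-and-Play Decentralized Control under Constraints and Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear plants made of coupled subsystems, with box constraints on states and inputs, persistent bounded disturbances, and local controllers that do not communicate. Plug-and-play design consists of a test that admits or refuses a new subsystem and a retuning step confined to its vicinity. We prove that, in the worst case, neither step can be carried out with a loss bounded by a constant.

First, no terminating algorithm separates plants for which a static, continuous piecewise affine, stabilizing decentralized feedback meets the constraints from plants for which every decentralized controller violates the constraints enlarged by a factor $F$. The factor can be any computable function of the state dimension. This holds for plants with finite impulse response and either subsystems of order at most six or seven controllers in total.

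Second, for every constant $F$ there are chains, built from a fixed finite library, in which one plug-in forces either retuning along the whole chain or a loss larger than $F$. On grids, it is undecidable whether a bounded retuning radius suffices. By contrast, for feedforward plants of bounded depth and gain whose controllers may read upstream states, retuning within radius $R$ loses only a factor $1+O(1/R)$.

## 1 Introduction

Keeping a linear system within constraints is well understood when one controller measures the whole state: nearly optimal feedback can be constructed from controlled invariant sets [Sha96]. For large-scale systems one would like to use local controllers instead, and to design them locally. Riverso, Farina and Ferrari-Trecate [RFF13] achieved this with tube-based Model Predictive Control (MPC). Their Plug-and-Play (P&P) scheme has three features:

1. each controller is computed from the models of nearby subsystems;
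2. a test decides whether a new subsystem can be connected safely;
3. after the connection, only nearby controllers are retuned.

Couplings are treated as disturbances, so the test refuses many plants that could be controlled. Later work has used robust control invariant sets [RFF12] and jointly optimized contracts [LB20, GSB22], and P&P design remains an active subject [BSZC26, SMF26]. These methods rest on sufficient conditions. This leaves open whether a better scheme could admit every plant that decentralized feedback can handle, at least up to a fixed safety factor.

In this paper we give a negative answer for plants subject to persistent bounded disturbances. The benchmark is the best *decentralized* controller, so the losses come on top of the cost of not communicating. Theorem 1 concerns feature 2. No admission test achieves a constant factor, or a factor computable from the dimension, even if it knows the whole plant and all controllers may be redesigned. Theorems 2 and 3 concern features 1 and 3. No fixed radius achieves a constant factor, even with unlimited computation, and the families that admit a bounded radius cannot be recognized by an algorithm.

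The difficulty of decentralized control has been known since Witsenhausen's example [Wit68]. Its discrete version is NP-hard [PT86], also to approximate [Ols19], and so are several linear design problems [BT00]. Such results limit efficient algorithms only. Undecidability is known for saturated and hybrid dynamics [BT00], for linear systems with nonconvex input sets [FOP+19], and for finite-state plants with several decision makers [PR79, PR90, Yin26]. There, the nonlinearity is part of the data. Here the dynamics are linear, all sets are boxes, and the gap is arbitrary. We know of no earlier result of this kind. Lower bounds for design with limited model information were obtained for quadratic costs in [LD10, FLJ13]. Theorem 2 differs in using a fixed, known library and an arbitrary radius.

We borrow several ideas. The game in Section 4.3 is essentially that of [PR79, PR90]. Staircase signalling under bounded noise appears in [Gro11], and our consistency tests are in the spirit of [BLR93]. The grid construction follows undecidability proofs for local algorithms and local mending [NS95, BHM+22]. Proposition 1 uses the convexity of partially nested problems [HC72]. The new ingredient is a linear mechanism that forces arbitrary controllers to make discrete choices and obey logical rules exactly, even when the constraints are enlarged by a prescribed factor.

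Section 2 formulates the problems and Section 3 states the results. Section 4 constructs the plants, and Section 5 discusses the scope of the results. The main proofs are in the appendices.

**Notation.** We write $a:b$ for $\{a,\dots,b\}$, $\|\cdot\|$ for the maximum norm and its induced norm, and $\langle y\rangle=\min\{1,\max\{0,y\}\}$. PWA means continuous and piecewise affine with finitely many pieces. PWA maps are closed under linear combinations, minima, maxima and composition. Turing machines are deterministic and start on a blank one-way infinite tape.

## 2 Decentralized control of constrained linear systems

A plant $\Sigma$ consists of subsystems

$$
\Sigma_{[i]}:\quad x_{[i]}^+=A_{ii}x_{[i]}+B_iu_{[i]}+\sum_{j\in\mathcal N_i}A_{ij}x_{[j]}+D_id_{[i]},\qquad i\in1:M, \tag{1}
$$

with rational matrices, $x_{[i]}\in\mathbb R^{n_i}$, $u_{[i]}\in\mathbb R^{m_i}$ and $n=\sum_i n_i$. A subsystem may have no input or no disturbance. Collective variables are in boldface.

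This is the model of [RFF13] with an added disturbance satisfying $\|\mathbf d(t)\|\le1$. The disturbance can represent loads, or neighbors about which only a state constraint is known.

The coupling graph has an arc $j\to i$ when $j\in\mathcal N_i$, and then $i$ is a successor of $j$. Distances ignore orientation. The plant is *feedforward of depth $T$* if all $A_{ii}=0$ and every directed walk has at most $T$ arcs. Then $\mathbf A^{T+1}=0$.

A *decentralized controller* $\mathcal C$ gives each $u_{[i]}(t)$ as a Borel function of $x_{[i]}(0),\dots,x_{[i]}(t)$. It is *explicit* if $u_{[i]}=\kappa_i(x_{[i]})$ with $\kappa_i$ PWA and the origin of the undisturbed closed loop is globally exponentially stable. Static PWA laws are the kind produced by MPC with positive definite quadratic costs and polytopic constraints [BMDP02].

The *peak* of $\mathcal C$ is

$$
\gamma(\mathcal C)=\sup_{\mathbf d}\ \sup_{t\ge0}\ \|(\mathbf x(t),\mathbf u(t))\|,\qquad \mathbf x(0)=0 .
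$$

The constraint sets are unit boxes, so the constraints hold exactly when $\gamma(\mathcal C)\le1$. Let $\gamma^*$ be the infimum of the peak over decentralized controllers, and let $\gamma_0$ be the peak for $\mathbf u=0$.

#### Problem $\mathcal P_1(F)$ (admission)

The data are a plant, a linear explicit controller for it with peak at most 1, and a subsystem to be plugged in. Find an algorithm that always terminates and

- admits the subsystem if the new plant has an explicit controller with peak at most 1;
- refuses it if every decentralized controller of the new plant has peak larger than $F$.

Either answer is allowed in the remaining cases. ∎

A safe test that admits whenever the constraints could be met with $F$ times larger disturbances would solve this problem: apply it after dividing all $D_i$ by $F$.

#### Problem $\mathcal P_2(F,R)$ (retuning)

Given a family of plants and of possible plug-ins, choose decentralized controllers with peak at most $F$ and the following property. After any plug-in for which a decentralized controller with peak at most 1 exists, peak at most $F$ can be obtained by changing only controllers within distance $R$ of the new subsystem. ∎

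## 3 Limits of plug-and-play operations

### 3.1 Admission of a subsystem

**Theorem 1.** *From a Turing machine $\mathcal T$ and an integer $C\ge1$ one can compute a feedforward plant of depth 5, with $n_i\le6$ and $m_i\le3$, and a partition of its controlled subsystems into seven groups, such that the following hold.*

*(i) If $\mathcal T$ accepts, there is an explicit controller with peak at most 1.*

*(ii) If $\mathcal T$ rejects, every decentralized controller has peak larger than $C$, even if each local controller reads all the states of its group.*

*(iii) The dimension $n$ does not depend on $C$, and $\gamma_0=c_{\mathcal T}C^4$ with $c_{\mathcal T}$ computable from $\mathcal T$.*

*(iv) The plant arises by plugging one subsystem, without inputs or successors, into a plant with a known linear explicit controller of peak at most 1.* ∎

The proof is in Appendix A.

**Corollary 1.** *Let $F$ be a computable integer function of $n$, or let $F=\gamma_0^{1/5}$. Then $\mathcal P_1(F)$ has no solution, and no algorithm computes a number in $[\gamma^*,F\gamma^*]$ for all plants with $\gamma^*\ge1$. Both statements hold for feedforward plants with all $n_i\le6$, and also for feedforward plants with seven controlled subsystems.*

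*Proof.* By (iii), from $\mathcal T$ we can compute a $C$ for which $F<C$. Either algorithm would then be a terminating procedure separating accepting from rejecting machines. No such procedure exists, by Kleene's inseparability theorem [Rog67]. For the last statement, merge each group into one subsystem. ∎

The first time step shows that $\gamma^*\ge\|\mathbf D\|$ for every plant. The plants of Theorem 1 have $\|\mathbf D\|=1$, so switching all controllers off is within the factor $\gamma_0$ of optimal. Corollary 1 says that no algorithm improves this trivial guarantee to its fifth root.

Weak coupling does bound the loss. Suppose that $A_{ii}=0$ and $\sum_j\|A_{ij}\|\le\alpha<1$ for all $i$. Then zero gains satisfy the small-gain condition of [RFF13], and $\gamma_0\le\gamma^*/(1-\alpha)$. Even here the loss cannot be made arbitrarily small.

**Corollary 2.** *Fix a rational $\alpha>0$. No algorithm computes $\gamma^*$ to a requested accuracy for all feedforward plants satisfying $\sum_j\|A_{ij}\|\le\alpha$ for every $i$.*

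*Proof.* Take the plant of Theorem 1 with $C=2$. Multiply $x_{[i]}$ by $\tau^{\ell(i)}$, where $\ell(i)$ is the length of the longest path ending at $i$. For small rational $\tau\in(0,1)$ the coupling bound holds.

For every state coordinate $x$, expressed in the original units, add a scalar subsystem $z^+=cx+(1-c)d$ with its own disturbance. Choose a rational $c\in(0,1)$ small enough to preserve the coupling bound.

If $\mathcal T$ accepts, then $\gamma^*\le1$. If it rejects, every controller lets some $|x|$ exceed 2, since each input of the plant is stored in a state (Section 4.1). Hence $\gamma^*\ge1+c$, and accuracy $c/3$ separates the two cases. ∎

### 3.2 Retuning of controllers

A *library* is a finite list of subsystem models, including their coupling coefficients. A plant is *arranged on a graph* if its subsystems are partitioned into *stages*, one per vertex, and distinct stages are coupled only when their vertices are adjacent. In the next two theorems the size of the stages is bounded independently of $N$.

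**Theorem 2.** *For every integer $C\ge1$ there is a library with the following property. For every $N\ge2$ it yields a feedforward plant $\Sigma_N$ of depth 5, arranged on a path with $N$ vertices, and two scalar subsystems without inputs or successors. Plugging one or the other into the first stage gives plants $\Sigma_N^0$ and $\Sigma_N^1$ such that:*

*(i) all three plants have linear explicit controllers with peak at most 1;*

*(ii) for every decentralized controller $\mathcal C$ of $\Sigma_N$ with peak at most $C$, there is $a\in\{0,1\}$ such that every decentralized controller of $\Sigma_N^a$ with peak at most $C$ differs from $\mathcal C$ in every stage;*

*(iii) any two decentralized controllers of $\Sigma_N^0$ and $\Sigma_N^1$ with peak at most $C$ differ in every stage.* ∎

By (ii), $\mathcal P_2(C,R)$ has no solution for this family, whatever $R$ is. By (iii), the same loss affects every design rule that uses model information from a bounded radius. In the scheme of [RFF13], a subsystem without successors triggers no retuning at all.

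**Theorem 3.** *From a Turing machine $\mathcal T$ and an integer $C\ge1$ one can compute a library and plants $\Sigma_N,\Sigma_N^0,\Sigma_N^1$ of the kind above, now arranged on the $N\times N$ grid with the plug-in at a corner. Statement (i) of Theorem 2 holds, and:*

*(a) if $\mathcal T$ halts, the three linear controllers can be chosen to coincide outside a distance from the corner that does not depend on $N$;*

*(b) if $\mathcal T$ does not halt, statements (ii) and (iii) hold with "every row" in place of "every stage".*

*Hence it is undecidable whether such a family admits a solution of $\mathcal P_2(C,R)$ for some $R$.* ∎

Both theorems are proved in Appendix B.

### 3.3 Retuning with communication

The obstruction in Theorems 2 and 3 disappears with short-range communication. Call $j$ an *ancestor* of $i$ if $j=i$ or there is a directed path from $j$ to $i$. In an *upstream controller*, $u_{[i]}$ may depend on the present and past states of all ancestors of $i$.

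**Proposition 1.** *Let $\Sigma'$ be feedforward of depth $T$ and obtained by plugging one subsystem into $\Sigma$. Let $\Gamma=\sum_{k=0}^T\|(\mathbf A')^k\mathbf B'\|$. Suppose that upstream controllers $\mathcal C$ for $\Sigma$ and $\mathcal C'$ for $\Sigma'$ have peak at most 1. For every $R\ge1$, the plant $\Sigma'$ has an upstream controller with peak at most $1+2T\Gamma/R$ that coincides with $\mathcal C$ at distance at least $R+3T$ from the new subsystem.* ∎

The proof is in Appendix C.

## 4 Construction of the plants

### 4.1 Teams and their realization

A *team* is played in rounds $t=0,1,\dots$ and has the following components.

- In each round an adversary assigns values in $[-1,1]$ to finitely many *sources*.
- Each *agent* receives observations and produces a scalar *output*. The observations of a first-layer agent are linear forms in the current sources. Those of a second-layer agent may also involve first-layer outputs of the current and previous rounds. Outputs of round $-1$ are zero.
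- *Tests* are linear forms in the current sources and outputs.
- The agents are partitioned into *stations*, each contained in one layer.

A *strategy* gives each output as a Borel function of the present and past observations of its station. Its *cost* is the supremum of the absolute values of all outputs and tests.

The *plant of a team* has the following subsystems.

- Each source gives a scalar subsystem $x^+=d$, followed by four scalar unit delays.
- Each agent gives one subsystem. Its states are its observations, a state $o^+=u^o$ storing its output, and possibly registers $\mu^+=u^\mu$. Its input is $(u^o,u^\mu)$. Each observation is divided by the sum of the absolute values of its coefficients. In the first layer, $o$ is followed by two scalar unit delays.
- Each test gives a scalar subsystem whose state is the value of the test.

The sources of round $t$ are states at time $t+1$. First-layer observations and outputs are states at times $t+2$ and $t+3$, second-layer ones at times $t+4$ and $t+5$, and tests at time $t+6$. The delays make each signal available one step before it is needed. This defines a feedforward plant of the form (1) and of depth 5.

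**Lemma 1.** *(a) A controller of this plant in which the members of each station share their states induces a strategy whose cost is at most its peak.*

*(b) Suppose that each agent, with own observations $y$, outputs $f(y,\mu)$ and updates its registers by $\mu^+=g(y,\mu)$, starting from $\mu=0$. Suppose that $f$ and $g$ are PWA, that $g$ has entries in $[0,1]$, and that $f(0,\mu)=0$ and $g(0,\mu)=0$ for all $\mu$. If the cost is at most 1, these laws form an explicit controller with peak at most 1.*

*Proof.* (a) The states and inputs of an agent before its round 0 do not depend on the disturbance. They affect later observations only by adding a known constant to the second-layer observations of round 0. The states $o$ and $\mu$ are past inputs of the same agent. Hence, by induction, the output of round $t$ is a Borel function of the observations of the station in rounds $0:t$. Outputs and tests are inputs and states of the plant, so they are bounded by the peak.

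(b) All signals before round 0 vanish, so the plant reproduces the team. The scaled observations are bounded by 1, and so are all other states and inputs. If $\mathbf d=0$, zeros propagate through the layers from any initial state, and $\mathbf x(7)=0$. The closed-loop map is globally Lipschitz and fixes the origin, which gives global exponential stability. ∎

### 4.2 Reading a discrete choice from a controller

For a bounded Borel function $G:[-1,1]\to\mathbb R$, define its *slope*

$$
\operatorname{sl}G=\int_{-1}^0\big(G(y+1)-G(y)\big)\,dy .
$$

The slope is linear in $G$, equals 1 for the identity, and satisfies $|\operatorname{sl}G|\le2\sup|G|$. Given an integer $K\ge1$, call $G$ *active* if $|\operatorname{sl}G|\ge1/(2K)$.

**Lemma 2.** *(a) If at most $K$ functions $G_a$ satisfy $|\sum_aG_a(y)-y|\le1/4$ on $[-1,1]$, one of them is active.*

*(b) An active function takes two values that differ by at least $1/(2K)$.*

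*(c) Let $|G|\le C$ and $0<|\Delta|\le1$. If $|G(y+\Delta)-G(y)|\le\beta$ whenever both arguments lie in $[-1,1]$, then*

$$
|\operatorname{sl}G|\le\beta/|\Delta|+2C|\Delta| .
$$

*Proof.* In (a), the slopes sum to at least $1/2$. Part (b) follows from the definition. For (c), assume by symmetry that $\Delta>0$, and let $k=\lfloor1/\Delta\rfloor$. Telescoping gives

$$
\Big|\int_{k\Delta-1}^{k\Delta}G-\int_{-1}^0G\Big|\le k\beta .
$$

The first integral differs from $\int_0^1G$ by at most $2C(1-k\Delta)\le2C\Delta$. ∎

The lemma is used as follows. Several agents must split a source among themselves, so one share is active. Another agent must reproduce a given share while seeing the source only through small interference. If the interference is unpredictable, that share must be almost periodic, and hence inactive. Using one share as interference for another prevents both from being active.

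### 4.3 A game for two players

A *game* consists of a finite answer set $\mathcal A$ and a *monitor*. The monitor has a finite state set $\mathcal Q$, an initial state $p_0$, and a partial map

$$
\delta:\mathcal Q\times\{1,2\}^2\times\mathcal A^2\to\mathcal Q .
$$

At each step, player $k\in\{1,2\}$ receives a letter in $\{1,2\}$. The player returns an answer depending only on the letters that this player has received so far. The monitor then moves according to $\delta$. A pair of strategies *wins* if, for all letter sequences, every move is defined.

**Lemma 3** (after [PR79, PR90]). *From $\mathcal T$ one can compute a game that has a winning pair of finite-state strategies if $\mathcal T$ accepts, and no winning pair if $\mathcal T$ rejects.*

*Proof.* Write the configuration after $i$ steps as a sequence $c_i$ over a finite alphabet $\mathcal A$, with the machine state attached to the scanned cell. Halting configurations repeat forever. There is a local rule $\Phi$ with

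$$
c_{i+1}(j)=\Phi\big(c_i(j-1),c_i(j),c_i(j+1)\big),
$$

where $c_i(-1)$ is an end marker.

Let $i_k$ be the number of letters 1 that player $k$ receives before the first 2. The answers from that step on form *row $k$*. The monitor blocks when it detects a violation of one of these rules:

1. if $i_1=0$, row 1 is $c_0$;
2. if $i_2=i_1$, the rows are equal;
3. if $i_2=i_1+1$, row 2 is the image of row 1 under $\Phi$;
4. row 1 does not contain the rejecting state.

Finite memory suffices. In particular, in rule 3 cell $j$ of row 2 arrives together with cell $j+1$ of row 1.

For a winning pair, rules 1–3 imply by induction that player 1 produces $c_i$ on the input $1^i222\dots$. By rule 4, $\mathcal T$ does not reject. If $\mathcal T$ accepts, producing $c_{i_k}$ wins. This needs finite memory, because there are finitely many distinct configurations and each is eventually blank. ∎

### 4.4 The team of a game

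We add a reset letter 3 and a letter 0 meaning "unreadable". Fix $a_0\in\mathcal A$ and put $\xi_0=(p_0,a_0,a_0)$. A *record* is a triple

$$
b=(\lambda_1,\lambda_2,\xi),\qquad \lambda_k\in0:3,\qquad \xi\in\{\dagger\}\cup(\mathcal Q\times\mathcal A^2),
$$

subject to $\xi=\xi_0$ when $\lambda_1=\lambda_2=3$. It is *live* if $\xi=(p,a_1,a_2)\ne\dagger$. Let $K$ be the number of records, so that $K\ge\max\{4,|\mathcal A|\}$.

The team will have outputs $e_{k,\lambda}$, $v_{k,a}$ and $w'_{b,1}$, where $k\in1:2$, $\lambda\in1:3$, $a\in\mathcal A$, and $b$ is a record. An *exclusion* is a pair $(z,b)$ of a signal and a record $b=(\lambda_1,\lambda_2,\xi)$ of one of three types.

- **(X1)** $z(t)=e_{k,\lambda}(t)$ and $\lambda_k\ne\lambda$.
- **(X2)** $z(t)=v_{k,a}(t)$, and $b$ is live with $a_k\ne a$.
- **(X3)** $z(t)=w'_{b^-,1}(t-1)$ for a live record $b^-$ with monitor state $p$. Moreover, $\lambda_1,\lambda_2\in\{1,2\}$, and $\xi$ is not of the form $(\delta(p,\lambda_1,\lambda_2,a_1,a_2),a_1,a_2)$.

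List all exclusions as $(z_j,b_j)$, $j\in1:J$, and set

$$
\eta=\frac1{2KC},\qquad \nu=\frac{\eta}{100},\qquad \theta=\frac1{20KC^2},\qquad \varepsilon=\frac{\theta\nu}{180JKC}. \tag{2}
$$

The sources are the *questions* $q=(q_1,q_2)$, the scalars $r_1,r_2,\sigma_1,\sigma_2$, and the entries of $s,s'\in[-1,1]^J$. The seven stations are as follows.

| Station | Observations | Outputs | Tests |
|---|---|---|---|
| $\mathsf P_k$, $k\in1:2$ | $\tilde q_k=q_k+\nu r_k$, $\ \sigma_k$ | $e_{k,\lambda}$, $\ v_{k,a}$ | $(e_{k,\lambda}-q_k)/\eta$, $\ (\sum_av_{k,a}-\sigma_k)/\varepsilon$ |
| $\mathsf W$ | $q$, $\ s_j$ | $w_{b,j}$ | none |
| $\mathsf W'$ | $q$, $\ s'_j$ | $w'_{b,j}$ | $(\sum_bw'_{b,1}-s'_1)/\varepsilon$ |
| $\mathsf E_\ell$, $\ell\in0:1$ | $q$, $\ (s_{j+\ell}-s'_j)/2$ | $c^\ell_{b,j}$ | $(2c^\ell_{b,j}-w_{b,j+\ell}+w'_{b,j})/\varepsilon$ |
| $\mathsf L$ | $q$, $\ s_j+\theta z_j$ | $l_j$ | $(l_j-w_{b_j,j})/\varepsilon$ |

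The index $j$ ranges over $1:J$, except in $\mathsf E_\ell$, where it ranges over $1:J-\ell$. Only $\mathsf L$ is in the second layer.

There is one agent per output. An agent with index $j$ receives only $q$ and the observation with index $j$. Each agent therefore has at most three observations, and we give it two registers.

The plant of Theorem 1 is the plant of this team for the game of Lemma 3. Its groups are the stations. We gather the six tests $(e_{k,\lambda}-q_k)/\eta$ into one subsystem, which is the one to be plugged in.

## 5 Conclusions

For constrained linear plants with persistent disturbances and no communication, neither admission tests nor local retuning can come within a constant factor of the best decentralized design. A constant-factor guarantee needs additional structure. Weak coupling is one example, and for retuning so is the communication allowed in Proposition 1.

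These are worst-case statements. The plants are engineered, their gains grow polynomially with the gap, and the controllers in Theorem 1(i) use undisturbed states as registers. The results do not imply a large loss on a particular physical network. We have not settled the disturbance-free problem, or the case of two to six controllers.

## A Proof of Theorem 1

### A.1 Proof of (i)

By Lemma 3, there are finite-state machines $\mathcal M_1,\mathcal M_2$ that win the game. We construct laws satisfying Lemma 1(b).

**Step 1: reading letters.** For $\lambda\in1:3$, the *$\lambda$-marks* are the points $\eta(i+\lambda/4)\in[-1,1]$ with $i$ an integer. Let $\rho_\lambda(y)$ be the distance from $y$ to the $\lambda$-marks, divided by $\nu$. Marks are at least $25\nu$ from each other and from the multiples of $\eta$.

Let $S_\lambda$ be the PWA function with $S_\lambda(0)=0$ that rises linearly by $\eta$ on each component of $\{\rho_\lambda\le1\}$ and is locally constant elsewhere. If $q_k\in[i\eta,(i+1)\eta]\subseteq[-1,1]$, then $S_\lambda(\tilde q_k)$ lies in the same interval. Since $1/\eta$ is an integer,

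$$
|S_\lambda(\tilde q_k)|\le1,\qquad |S_\lambda(\tilde q_k)-q_k|\le\eta,\qquad \rho_\lambda(q_k)\ge2\ \Rightarrow\ S_\lambda(\tilde q_k)=S_\lambda(q_k). \tag{3}
$$

For $\lambda\in1:3$ define

$$
\phi_\lambda=\langle4-\rho_\lambda\rangle,\qquad \psi_\lambda=\langle5-\rho_\lambda\rangle,\qquad Z_\lambda=\{\rho_\lambda\le10\},
$$

and put $\phi_0=\langle\min_\lambda\rho_\lambda-2\rangle$. The sets $Z_\lambda$ are disjoint and do not contain 0. At every point one of $\phi_0,\dots,\phi_3$ equals 1. Moreover, for $\lambda\in1:3$:

- if $\rho_\lambda<2$, then $\phi_{\lambda'}=0$ for every $\lambda'\in0:3$ other than $\lambda$;
- if $\phi_\lambda>0$, then $\psi_\lambda=1$;
- if $\psi_\lambda(q_k)>0$, then both $q_k$ and $\tilde q_k$ lie in $Z_\lambda$.

**Step 2: running the machines.** Let $\mathcal M$ be the product of $\mathcal M_1$, $\mathcal M_2$ and the monitor, restricted to reachable states. It reads a pair of letters and outputs $(p,a_1,a_2)$, the new monitor state and the two answers. All its transitions are defined, because the pair wins.

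Let the letter 3 reset $\mathcal M_k$ with output $a_0$, and let the pair $(3,3)$ reset $\mathcal M$ with output $\xi_0$. Code the states of each machine by distinct numbers in $[0,1]$.

The machine $\mathcal M_k$ is driven by $\tilde q_k$. In the space of pairs (register, $\tilde q_k$), consider the *cells*

$$
\{\text{code}\}\times Z_\lambda\quad(\lambda\in1:2),\qquad [0,1]\times Z_3 .
$$

The machine $\mathcal M$ is driven by $q$. Its cells are $\{\text{code}\}\times Z_{\lambda_1}\times Z_{\lambda_2}$ with $\lambda_1,\lambda_2\in1:2$, and $[0,1]\times Z_3\times Z_3$.

The cells of a machine are pairwise disjoint, and each is a finite union of compact boxes. Each cell $Q$ determines a next code $c_Q$ and an output $o_Q$. For large $\Lambda$, the PWA functions

$$
\beta_Q=\langle1-\Lambda\operatorname{dist}(\cdot,Q)\rangle
$$

have disjoint supports and vanish when the driving signal is zero. Update the register to $\sum_Qc_Q\beta_Q$, and for each output symbol $o$ put

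$$
\chi_o=1-\sum_{Q:\,o_Q\ne o}\beta_Q\in[0,1].
$$

At every point some $\chi_o$ equals 1. On $Q$ the update is exact, and $\chi_o$ is the indicator of $o=o_Q$. Write $\chi_{k,a}$ for these functions for $\mathcal M_k$, and $\chi_\xi$ for $\mathcal M$.

A second register accompanies $\mathcal M$. With $\psi=\max\{\psi_1,\psi_2\}$, $m(-1)=0$ and $q=q(t)$, set

$$
m(t)=\max\Big\{\min\{\psi_3(q_1),\psi_3(q_2)\},\ \min\{3m(t-1),\psi(q_1),\psi(q_2)\}\Big\}.
$$

Suppose that $m(t)>0$. By induction, there is $t_0\le t$ such that both $\psi_3(q_k)$ are positive in round $t_0$, and both $\psi(q_k)$ are positive in rounds $t_0+1:t$. All three machines were therefore reset in round $t_0$ and have since run exactly on the same letters. We obtain:

**(R)** *If $m(t)>0$, then $\chi_\xi$ is the indicator of the output $\xi(t)=(p,a_1,a_2)$ of $\mathcal M$, and $\chi_{k,a}$ is the indicator of $a=a_k$.*

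**Step 3: weights.** Put $\tilde h_{k,a}=\chi_{k,a}$. For a record $b=(\lambda_1,\lambda_2,\xi)$ put

$$
\tilde h_b=\min\{\phi_{\lambda_1}(q_1),\phi_{\lambda_2}(q_2),\zeta_\xi\},
$$

where

$$
\zeta_\dagger=\langle3-3m(t)\rangle,\qquad \zeta_\xi=\min\{\langle3m(t)-1\rangle,\chi_\xi\}\quad(\xi\ne\dagger).
$$

Some $\tilde h_b$ equals 1. Indeed, choose $\lambda_1,\lambda_2,\xi$ for which the three terms equal 1. If $\lambda_1=\lambda_2=3$, then $m(t)=1$ and necessarily $\xi=\xi_0$, so the triple is a record.

Order each of the three families $(\tilde h_{1,a})$, $(\tilde h_{2,a})$ and $(\tilde h_b)$, and normalize it by

$$
h_i=\Big\langle\sum_{i'\le i}\tilde h_{i'}\Big\rangle-\Big\langle\sum_{i'<i}\tilde h_{i'}\Big\rangle .
$$

The new weights are PWA, satisfy $0\le h_i\le\tilde h_i$, and sum to 1 in each family.

**Step 4: outputs.** Let $\omega$ be an even PWA function within $\varepsilon/K$ of $y^2$ on $[-2,2]$. Let $\pi(h,y)$ be $\frac14\big(\omega(h+y)-\omega(h-y)\big)$, saturated to $[-1,1]$. Then $\pi(0,y)=\pi(h,0)=0$, and

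$$
|\pi(h,y)-hy|\le\varepsilon/K\quad\text{on }[0,1]\times[-1,1].
$$

Define

$$
\begin{aligned}
e_{k,\lambda}&=S_\lambda(\tilde q_k), & v_{k,a}&=\pi(h_{k,a},\sigma_k),\\
w_{b,j}&=\pi(h_b,s_j), & w'_{b,j}&=\pi(h_b,s'_j),\\
c^\ell_{b,j}&=\pi\big(h_b,(s_{j+\ell}-s'_j)/2\big), & l_j&=\pi\big(h_{b_j},\,s_j+\theta z_j-\theta\hat z_j\big).
\end{aligned} \tag{4}
$$

Here $\hat z_j=S_\lambda(q_k)$ if $z_j=e_{k,\lambda}$, and $\hat z_j=0$ otherwise.

Each agent keeps its own copy of the registers it needs. Agents that must agree on a weight drive their copies with the same signal, so they do agree. Outputs and register updates are PWA and vanish when the agent's observations vanish.

**Step 5: cost.** All outputs lie in $[-1,1]$. The tests on $e_{k,\lambda}$ are bounded by 1, by (3). The sum tests and the tests of $\mathsf E_\ell$ would vanish with exact products. Each contains at most $K$ approximation errors, counted with multiplicity, so each is bounded by 1.

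We claim that $h_{b_j}(t)>0$ implies $z_j(t)=\hat z_j(t)$. Write $b_j=(\lambda_1,\lambda_2,\xi)$.

- *Type (X1).* We have $\phi_{\lambda_k}(q_k)>0$ with $\lambda_k\ne\lambda$. Hence $\rho_\lambda(q_k)\ge2$, and (3) applies.
- *Type (X2).* The record is live, so $m(t)>1/3$. By (R), $\xi=\xi(t)$ and $h_{k,a}=0$. Hence $z_j=0$.
- *Type (X3).* Suppose that $z_j(t)\ne0$. Then $h_{b^-}(t-1)>0$, so $m(t-1)>1/3$, and by (R) the monitor state of $\mathcal M$ after round $t-1$ is $p$. Both $\psi_{\lambda_k}(q_k)$ equal 1 in round $t$, so $m(t)=1$ and $\zeta_\dagger=0$. By (R), $\xi=\xi(t)$. This triple has the form that (X3) rules out, a contradiction.

The claim gives $l_j=w_{b_j,j}$ when $h_{b_j}>0$. When $h_{b_j}=0$, both sides are zero. The tests of $\mathsf L$ therefore vanish, and Lemma 1(b) applies. ∎

### A.2 Proof of (ii)

By Lemmas 1(a) and 3, it suffices to turn a team strategy of cost at most $C$ into a winning pair for the game.

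Fix a sequence of questions. In the *quiet run*, all other sources are zero. Consider runs that are quiet before round $t$, and define:

- $V_{k,a}(y)$, the output $v_{k,a}(t)$ when $\sigma_k(t)=y$ and $r_k(t)=0$;
- $W_{b,j}(s)$, the output $w_{b,j}(t)$ when $s(t)=s$;
- $W'_{b,j}(s')$, the output $w'_{b,j}(t)$ when $s'(t)=s'$;
- $G_b(y)=W'_{b,1}(y,0,\dots,0)$.

These functions are bounded by $C$. Call the answer $a$ of player $k$ *active in round $t$* if $V_{k,a}$ is active, and the record $b$ active if $G_b$ is. Since $C\varepsilon\le1/4$, the sum tests and Lemma 2(a) give an active record and an active answer for each player in every round. The active answers of player $k$ depend only on $q_k(0),\dots,q_k(t)$.

**Step 1: $W_{b,j}$ essentially depends on $s_j$ alone.** A bar denotes subtraction of the value at zero. We show that

$$
|\bar W_{b,j}(s)-\bar G_b(s_j)|\le8JC\varepsilon\qquad\text{for all }s\in[-1,1]^J. \tag{5}
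$$

If $s'_i=s_{i+\ell}$ for all $i\le J-\ell$, station $\mathsf E_\ell$ has the same observations as in the quiet run. Subtracting its tests in the two runs gives

$$
|\bar W_{b,j+\ell}(s)-\bar W'_{b,j}(s')|\le2C\varepsilon. \tag{6}
$$

Combining the cases $\ell=1$ and $\ell=0$ yields

$$
|\bar W_{b,j+1}(s)-\bar W_{b,j}(\hat s)|\le4C\varepsilon\quad\text{whenever }\hat s_i=s_{i+1}\text{ for all }i<J .
$$

Start from the index $j$ and the vector $s$. Shift both to the right $J-j$ times, and then to the left $J-1$ times, inserting zeros. We reach the index 1 and the vector $(s_j,0,\dots,0)$, with total error at most $8(J-1)C\varepsilon$. One more use of (6) with $\ell=0$ proves (5).

**Step 2: unpredictable interference makes a record inactive.** Consider two runs with the given questions and with $s\equiv0$. Suppose that their vectors $z=(z_1,\dots,z_J)$ coincide before round $t$, and that their values $z^{\rm I},z^{\rm II}$ in round $t$ satisfy

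$$
|z^{\rm I}_j-z^{\rm II}_j|\ge\nu/2 .
$$

We show that $b_j$ is not active in round $t$.

Put $\Delta=\theta(z^{\rm I}-z^{\rm II})$. Then $\|\Delta\|\le2C\theta\le1$ and $|\Delta_j|\ge\theta\nu/2$. Let $y$ and $y+\Delta_j$ lie in $[-1,1]$, and let $s$ have entry $y$ in position $j$ and zeros elsewhere. Both $s$ and $s+\Delta$ lie in $[-1,1]^J$.

Set $s(t)=s$ in the first run and $s(t)=s+\Delta$ in the second. This does not change $z$, since $\mathsf P_1$, $\mathsf P_2$ and $\mathsf W'$ do not observe $s$. Station $\mathsf L$ now has identical observations in both runs up to round $t$. Station $\mathsf W$ has the same past as in the quiet run. The $j$-th test of $\mathsf L$ therefore gives

$$
|W_{b_j,j}(s+\Delta)-W_{b_j,j}(s)|\le2C\varepsilon .
$$

By (5), $|G_{b_j}(y+\Delta_j)-G_{b_j}(y)|\le18JC\varepsilon$. Lemma 2(c) and (2) give

$$
|\operatorname{sl}G_{b_j}|\le\frac{36JC\varepsilon}{\theta\nu}+4C^2\theta=\frac2{5K}<\frac1{2K}.
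$$

**Step 3: every letter can be imposed.** Fix $k$, a letter $\lambda\in1:3$, and the past questions of player $k$. Let $E(y)$ be the output $e_{k,\lambda}(t)$ when $\mathsf P_k$ observes $(y,0)$ after a quiet past.

For $y\in[-1,1]$ we have $|E(y)-y|\le C\eta\le1/2$, so $E(1)-E(-1)\ge1$. Hence one of the $2/\nu$ points $y\in\{-1,-1+\nu,\dots,1-\nu\}$ satisfies

$$
E(y+\nu)-E(y)\ge\nu/2 .
$$

We say that the smallest such point *encodes* $\lambda$. It depends only on $\lambda$ and on the past questions of player $k$.

**Step 4: the exclusions hold exactly.** Since $1/(2K)\ge\nu/2$, Step 2 applies in each of the following cases and shows that $b_j$ is inactive in round $t$.

- *Type (X1), when $q_k(t)$ encodes $\lambda$.* Compare $r_k(t)=0$ with $r_k(t)=1$.
- *Type (X2), when the answer $a$ of player $k$ is active in round $t$.* Compare the two values of $\sigma_k(t)$ supplied by Lemma 2(b).
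- *Type (X3), when $b^-$ is active in round $t-1$.* Compare the two values of $s'_1(t-1)$ supplied by Lemma 2(b). They affect $z$ only from round $t$ on.

**Step 5: the winning pair.** Given $t$ letters received by player $k$, prefix the letter 3. Encode the resulting letters successively as $q_k(0),\dots,q_k(t)$. The player returns the first active answer of round $t$, in a fixed order of $\mathcal A$. This uses only that player's letters.

Fix any two letter sequences, and choose an active record $b(t)$ in each round. By (X1), its letters are the encoded ones. In particular, $b(0)=(3,3,\xi_0)$ is live with monitor state $p_0$.

Suppose that $b(t-1)$ is live with monitor state $p$. By (X3), $b(t)$ is live and its monitor state is $\delta(p,\lambda_1,\lambda_2,a_1,a_2)$, which is therefore defined. By (X2), $a_1$ and $a_2$ are the answers of the two players. By induction the monitor never blocks, and the pair wins. ∎

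### A.3 Proof of (iii) and (iv)

The number $C$ enters only through the coefficients (2). With zero inputs the peak is

$$
\gamma_0=1/\varepsilon=720000\,JK^3C^4 .
$$

This proves (iii).

For (iv), remove the subsystem containing the six tests on $e_{k,\lambda}$. In (4), set $e_{k,\lambda}=0$ and $\hat z_j=0$, and replace $\pi$ by the exact product. Use constant weights, equal to 1 on $a_0$ and on the record $(0,0,\dagger)$ and equal to 0 elsewhere. These laws are linear and need no registers.

The record $(0,0,\dagger)$ occurs only in exclusions of type (X1), whose signals are now zero. All remaining tests vanish, and Lemma 1(b) applies. ∎

## B Proof of Theorems 2 and 3

Consider a finite graph in which each vertex has a nonempty set of at most $K$ labels. On each edge, some pairs of labels are forbidden. A labeling is *valid* if it uses no forbidden pair. In this appendix, set

$$
\theta=\frac1{20KC^2},\qquad \varepsilon=\frac{\theta}{20K^2C}.
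$$

Define a team in which each agent is its own station.

- Each vertex $v$ has a source $s_v$. For each label $a$ of $v$, a first-layer agent observes $s_v$ and outputs $u_{v,a}$. There is a test $(\sum_au_{v,a}-s_v)/\varepsilon$.
- For each forbidden pair $((v,a),(w,b))$, taken in a fixed order, a second-layer agent observes $s_w+\theta u_{v,a}$ and outputs $l$. There is a test $(l-u_{w,b})/\varepsilon$. This agent and its test belong to the stage of $w$.

The plant of this team is arranged on the graph. The *veto* on the label $a$ of $v$ is the additional test $u_{v,a}/\varepsilon$. It is a scalar subsystem without inputs or successors.

**Lemma 4.** *(a) A valid labeling gives a linear explicit controller with peak at most 1, also in the presence of vetoes on unused labels. The laws in stage $v$ depend only on the label of $v$.*

*(b) A decentralized controller with peak at most $C$ gives a valid labeling that respects all vetoes present. The label of $v$ depends only on the laws in stage $v$.*

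*Proof.* (a) Put $u_{v,a}=s_v$ if $a$ is the label of $v$, and $u_{v,a}=0$ otherwise. The agent of a pair $((v,a),(w,b))$ outputs its observation if $b$ is the label of $w$, and zero otherwise. In the first case $u_{v,a}=0$, by validity. All tests vanish, and Lemma 1(b) applies.

(b) Let $G_{v,a}$ be the output $u_{v,a}$ in round 0, as a function of $s_v$. Label $v$ by the first $a$ for which $G_{v,a}$ is active. Such a label exists by Lemma 2(a). A veto forces $|\operatorname{sl}G_{v,a}|\le2C\varepsilon<1/(2K)$, so vetoes are respected.

Let $((v,a),(w,b))$ be forbidden and let $G_{v,a}$ be active. By Lemma 2(b), two values of $s_v$ change $\theta u_{v,a}$ by some $\Delta\in[\theta/(2K),2C\theta]$. The agent of the pair cannot distinguish this change from a shift of $s_w$ by $\Delta$. Hence $|G_{w,b}(y+\Delta)-G_{w,b}(y)|\le2C\varepsilon$ whenever both arguments lie in $[-1,1]$. Lemma 2(c) gives

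$$
|\operatorname{sl}G_{w,b}|\le\frac{4KC\varepsilon}{\theta}+4C^2\theta=\frac2{5K}<\frac1{2K}.
$$

So $b$ is not the label of $w$. ∎

**Proof of Theorem 2.** Take a path with labels $\{0,1\}$, and forbid unequal labels on adjacent vertices. The resulting subsystems come from a library that depends only on $C$. There are exactly two valid labelings, and they differ at every vertex. Let $\Sigma_N^a$ contain the veto on the label $a$ of the first vertex.

Lemma 4(a) gives (i). By Lemma 4(b), a controller of $\Sigma_N$ with peak at most $C$ gives a constant labeling, say $a$. Every such controller of $\Sigma_N^a$ gives the constant labeling $1-a$. Different labels require different laws, which proves (ii) and (iii). ∎

**Proof of Theorem 3.** Modify $\mathcal T$ so that it erases its tape before halting. Choose the local rule $\Phi$ so that it then deletes the head, and so that it leaves configurations without a head unchanged.

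The vertices are $(i,j)$ with $i,j\in0:N-1$. A label is a triple of symbols, intended as $(c_i(j-1),c_i(j),c_i(j+1))$. Impose these conditions:

- horizontally adjacent triples agree on their overlap;
- the middle symbol at $(i+1,j)$ is $\Phi$ applied to the label of $(i,j)$;
- the left symbol in column 0 is the end marker, and the right symbol in column $N-1$ is blank;
- the middle symbols in row 0 are blank, except that at $(0,0)$ the initial head symbol is also allowed.

These are restrictions on label sets and forbidden pairs, of finitely many types. The library therefore does not depend on $N$.

Each row determines the next, so there are exactly two valid labelings. One is blank. The other is the computation of $\mathcal T$, because in row $i$ the head has not passed column $i$. They have different labels at the corner. Let the two plug-ins be the vetoes on these two labels.

Lemma 4(a) supplies the linear controllers. If $\mathcal T$ halts, the two labelings differ only within a distance from the corner that does not depend on $N$, which gives (a). Otherwise the computation has a head in every row, so the labelings differ in every row. Then (b) follows from Lemma 4(b), as for Theorem 2. The last statement follows from the undecidability of the halting problem. ∎

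## C Proof of Proposition 1

Let $(\mathbf x^0,\mathbf u^0)$ and $(\mathbf x^1,\mathbf u^1)$ be the trajectories of $(\Sigma,\mathcal C)$ and $(\Sigma',\mathcal C')$ under the actual disturbance.

An ancestor of an ancestor of $i$ is an ancestor of $i$. Hence, under any upstream controller of $\Sigma'$, controller $i$ can compute the past inputs of all its ancestors $j$. From (1) it then recovers the past terms $D_jd_{[j]}$. It can therefore simulate both closed loops on its ancestors and obtain $u^0_{[i]}(t)$ and $u^1_{[i]}(t)$.

Let $\varrho_i$ be the distance from $i$ to the new subsystem, and apply

$$
u_{[i]}=\varphi_iu^1_{[i]}+(1-\varphi_i)u^0_{[i]},\qquad \varphi_i=\Big\langle1-\frac{\varrho_i-2T}{R}\Big\rangle .
$$

For the new subsystem $\varphi_i=1$, so $u^0_{[i]}$ is not needed. All inputs are bounded by 1.

If $\varrho_i\le T$, every ancestor $j$ of $i$ has $\varphi_j=1$, and so $x_{[i]}=x^1_{[i]}$.

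If $\varrho_i>T$, the new subsystem is not an ancestor of $i$, and the ancestors of $i$ obey the same equations in both plants. By linearity,

$$
x_{[i]}-\varphi_ix^1_{[i]}-(1-\varphi_i)x^0_{[i]}
$$

is the undisturbed response to the inputs $(\varphi_j-\varphi_i)(u^1_{[j]}-u^0_{[j]})$ at the ancestors $j$. These inputs are bounded by $2T/R$, so $\|x_{[i]}\|\le1+2T\Gamma/R$.

Finally, if $\varrho_i\ge R+3T$, every ancestor $j$ of $i$ has $\varphi_j=0$. The ancestors' states then equal those of $\mathbf x^0$, and the original law of $\mathcal C$ produces the required input. ∎
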